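\documentclass[11pt,twoside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\brc}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\def\bbr{{\mathbb R}}
\def\bbc{{\mathbb C}}
\def\bbh{{\mathbb H}}
\def\e{\varepsilon}
\def\vp{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[prop]{Remark}

\title{On the inverse small balls problem for stable measures in a
Hilbert space\thanks{\textit{MSC 2020 subject classifications}.
Primary 60B11, 60E07; secondary 52A21.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We ask whether a symmetric $\alpha$-stable measure in a Hilbert space,
$0<\alpha<2$, is determined among such measures, up to an isometry, by
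the probabilities of small balls centred at the origin. A sub-Gaussian
measure is determined if and only if all its nonzero parameters are
equal, hence never in infinite dimension. A measure with independent
coordinates is not determined if two of its nonzero parameters are
equal. In finite dimension it is determined in all other cases, and in
infinite dimension it is determined for a dense $G_\delta$ set of
parameters.
\end{abstract}

\section{Introduction}

The question of this paper was suggested by \cite{P}, where Paulauskas
published his estimates of 1977 for probabilities of small balls. Two
families of symmetric $\alpha$-stable measures in a Hilbert space are
treated there, both depending on a summable sequence
$\lambda_1\ge\lambda_2\ge\dots\ge0$: the measures $\mu_\lambda$ with
independent coordinates and the sub-Gaussian measures $\nu_\lambda$. For
$\alpha=2$ the families coincide and contain an isometric copy of every
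centred Gaussian measure. Moreover, the probabilities of centred balls
give the Laplace transform $\prod_i(1+s\lambda_i)^{-1/2}$, and so they
determine a Gaussian measure up to an isometry. For $\alpha<2$, as is
stressed in \cite{P}, independence of the coordinates is a real
restriction, and it is natural to ask whether the balls detect it.
Suppose that a symmetric $\alpha$-stable measure gives to every
sufficiently small centred ball the same probability as $\mu_\lambda$,
or as $\nu_\lambda$. Must it be an isometric copy of that measure?

We have not met this question in the literature. Later work on small
balls for stable measures, such as \cite{A} for independent coordinates
and \cite{LL}, \cite{ALL} for general stable vectors, concerns the direct
problem of finding the rate of decay. There are also uniqueness theorems
for measures which agree on balls (see \cite{HJ}, \cite{PT} and the recent
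paper \cite{D}), but they use balls with arbitrary centres. Here there is
only one centre, and a function of one variable has to determine a
spectral measure on a sphere. In this respect the problem is closer to
Kac's question about the drum \cite{Kac}, or to the question whether a
convex set is determined by its chord length distribution, which was
answered negatively in \cite{MC}.

It turns out that for every $0<\alpha<2$ the two families behave in
opposite ways. The measure $\nu_\lambda$ is determined by its small balls
if and only if all nonzero $\lambda_i$ are \emph{equal}. A
finite-dimensional measure $\mu_\lambda$ is determined if and only if all
nonzero $\lambda_i$ are \emph{different}. In infinite dimension the latter
condition is still necessary, and we show that $\mu_\lambda$ is determined
for a dense $G_\delta$ set of sequences, which contains all sequences
decreasing sufficiently fast. The required speed comes from a compactness
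argument and is not explicit. We do not know whether every strictly
decreasing sequence gives a determined measure.

The next section contains first the constructions of different measures
with the same balls, then the uniqueness results, and at the end two
examples.

\section{Results}

We take $\bbh=l_2$, with the norm $\norm{\cdot}$ and the scalar product
$(\cdot,\cdot)$, and regard $\bbr^n$ as the span of the first $n$ basis
vectors. The projection onto $\bbr^n$ is $\pi_n$. We put
$S_r=\{x:\norm{x}\le r\}$ and $U_1=\{x:\norm{x}=1\}$. The exponent
$0<\alpha<2$ is fixed, $\beta=\alpha/2$, and ``stable'' always means
``symmetric $\alpha$-stable''. Constants $C$ may change from line to line.

It is known (see \cite{K}, \cite{L}) that the characteristic functions
(ch.f.) of stable measures $m$ on $\bbh$ are exactly the functions
\begin{align}
\label{chf}
\widehat m(y)=\exp\brc{-\tfrac12 f(y)},\qquad
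f(y)=\int_{U_1}|(x,y)|^\alpha\,\Gamma(dx),
\end{align}
where $\Gamma$ is a finite symmetric measure on $U_1$. This spectral
measure is uniquely determined by $m$. We call $f$ the \emph{symbol} of
$m$. Any function $E|(\Xi,y)|^\alpha$, where $\Xi$ is a random vector in
$\bbh$ with $E\norm{\Xi}^\alpha<\infty$, is a symbol. By $\bbh_m$ we
denote the closed linear span of the support of $\Gamma$.

Let $\Lambda$ be the set of nonincreasing nonnegative summable sequences,
with the $l_1$ metric. For $\lambda\in\Lambda$ the measures $\mu_\lambda$
and $\nu_\lambda$ have the symbols
\begin{align*}
f_\lambda(y)=\sum_{i}\lambda_i|y_i|^\alpha\qquad\text{and}\qquad
\Bigl(\sum_i\lambda_iy_i^2\Bigr)^{\beta},
\end{align*}
respectively. Stable measures $m$ and $m'$ are \emph{congruent} if a
linear isometry of $\bbh_m$ onto $\bbh_{m'}$ carries $m$ to $m'$. They are
\emph{isoradial} if $m(S_\e)=m'(S_\e)$ for all sufficiently small $\e>0$.
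We say that $m$ is \emph{determined by small balls} if every stable
measure isoradial with $m$ is congruent to $m$.

Let $g=(g_1,g_2,\dots)$ be independent standard normal variables,
$G(x)=\sum_ix_ig_i$ and $a_\alpha=E|g_1|^\alpha$. We put
\begin{align*}
Y_m=\int_{U_1}|G(x)|^\alpha\,\Gamma(dx).
\end{align*}
Then $EY_m=a_\alpha\Gamma(U_1)$, and $f(\pi_ng)\to Y_m$ in the mean. We
begin with a reformulation of the problem, based on the standard duality
between stable and Gaussian vectors.

\begin{prop}
\label{red}
For stable measures $m$, $m'$ the following are equivalent:
\begin{enumerate}
\item[(i)] $m$ and $m'$ are isoradial;
\item[(ii)] $m(S_r)=m'(S_r)$ for all $r>0$;
\item[(iii)] $Y_m$ and $Y_{m'}$ have the same law.
\end{enumerate}
In this case $\dim\bbh_m=\dim\bbh_{m'}$. If this dimension is finite and
positive, the two symbols have the same distribution with respect to the
uniform measures on the unit spheres of $\bbh_m$ and $\bbh_{m'}$.
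\end{prop}

\begin{proof}
By Fubini's theorem
$\int\exp\{-s\norm{\pi_nx}^2/2\}\,m(dx)=E\,\widehat m(\sqrt s\,\pi_ng)$.
Letting $n\to\infty$ we get
\begin{align}
\label{dual}
L_m(s):=\int_\bbh e^{-s\norm{x}^2/2}\,m(dx)
=E\exp\brc{-\tfrac12s^\beta Y_m},\qquad s>0,
\end{align}
so (ii) and (iii) are equivalent. The right hand side of \eqref{dual} is
holomorphic and bounded in the sector $|\arg s|<\vp$, where
$\vp=\min(\pi,\pi/\alpha)>\pi/2$. If a function $q$ is holomorphic in such
a sector and $sq(s)$ is bounded, then $q$ is the Laplace transform of a
function holomorphic for $|\arg t|<\vp-\pi/2$ \cite[Theorem 2.6.1]{ABHN}.
Since $L_m(s)/s$ is the Laplace transform of the right continuous function
$t\mapsto m(S_{\sqrt{2t}})$, this function is analytic on $(0,\infty)$.
Thus (i) and (ii) are equivalent.

Let $d=\dim\bbh_m$ be finite and positive. We may assume that
$\bbh_m=\bbr^d$. Then $f$ is positive on the unit sphere of $\bbr^d$, and
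\begin{align}
\label{fin}
s^{d/2}L_m(s)=(2\pi)^{-d/2}\int_{\bbr^d}
\exp\brc{-\frac{\norm{y}^2}{2s}-\frac{f(y)}2}dy
\end{align}
has a finite positive limit as $s\to\infty$. If $d=\infty$, projections
onto $n$-dimensional subspaces of $\bbh_m$ show that $L_m(s)=O(s^{-n/2})$
for every $n$. Hence $L_m$ determines $d$. Finally, for finite $d$ we have
$Y_m=\norm{\pi_dg}^\alpha f(\theta)$, where $\theta$ is uniform on the
sphere and independent of $\norm{\pi_dg}$. So the law of $Y_m$ determines
all moments of the bounded variable $f(\theta)$.
\end{proof}

\begin{remark}
If $\dim\bbh_m=d<\infty$, it is enough to assume that
$m(S_\e)-m'(S_\e)=O(\e^N)$ for every $N$. Indeed, then $L_m-L_{m'}$
decreases faster than any power, so the dimensions agree. The expansion of
\eqref{fin} in powers of $1/s$ gives the numbers
$Ef(\theta)^{-(d+2k)/\alpha}$, $k\ge0$, and these determine the law of
$f(\theta)$.
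\end{remark}

Our first result says that one repeated parameter is enough to hide the
independence of the coordinates.

\begin{prop}
\label{rep}
Let $\lambda\in\Lambda$ and $\lambda_j=\lambda_{j+1}>0$ for some $j$. Then
$\mu_\lambda$ is isoradial with a stable measure whose spectral measure is
not discrete. In particular, $\mu_\lambda$ is not determined by small
balls.
\end{prop}

\begin{proof}
In polar coordinates on the plane put
\begin{align*}
f^*(r\cos\theta,r\sin\theta)=r^\alpha
\bigl(|\sin(\theta/2)|^\alpha+|\cos(\theta/2)|^\alpha\bigr).
\end{align*}
The right hand side has period $\pi$ in $\theta$, and on each centred
circle $f^*$ has the same distribution as $|y_1|^\alpha+|y_2|^\alpha$. We
shall find a finite positive measure $\gamma$ on $[0,\pi)$, not discrete,
such that
\begin{align}
\label{conv}
|\sin(\theta/2)|^\alpha+|\cos(\theta/2)|^\alpha
=\int|\sin(\theta-\psi)|^\alpha\,\gamma(d\psi).
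\end{align}
Then $\lambda_jf^*(y_j,y_{j+1})+\sum_{i\ne j,j+1}\lambda_i|y_i|^\alpha$ is
a symbol, and by Proposition \ref{red}(iii) it gives the required measure.

Write $u(\theta)=|\sin\theta|^\alpha=\sum_{k\in\mathbb Z}b_ke^{2ik\theta}$,
where $b_{-k}=b_k$. The equation $u'\sin\theta=\alpha u\cos\theta$ gives
\begin{align}
\label{rec}
b_{k+1}=\frac{k-\beta}{k+1+\beta}\,b_k,\qquad k\ge0.
\end{align}
Hence $b_k<0$ for $k\ge1$ and $b_k\sim-Ck^{-1-\alpha}$. The left hand side
of \eqref{conv} equals $2\sum_kb_{2k}e^{2ik\theta}$. So $\gamma$ must have
the Fourier coefficients $2q_k$, where $q_k=b_{2k}/b_k$. We have $q_0=1$,
$q_k>0$ and $q_k\to q:=2^{-1-\alpha}$. For $k\ge1$, \eqref{rec} gives
\begin{align*}
1-\frac{q_k}{q_{k+1}}
=\frac{\beta(1+\beta)(1+2\beta)}{(2k-\beta)(2k+1-\beta)(k+1+\beta)}.
\end{align*}
This quantity is positive. It is at most $3\beta k^{-2}(k+2)^{-1}$, because
$2k-\beta\ge k$, $2k+1-\beta\ge2k$ and $(1+\beta)/(k+1+\beta)\le2/(k+2)$.
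Therefore $q_1<q_2<\dots<q$ and
\begin{align}
\label{sum}
\sum_{k\ge1}(q-q_k)=\sum_{k\ge1}k(q_{k+1}-q_k)
\le3q\beta\sum_{k\ge1}\frac1{k(k+2)}=\frac94\,q\beta.
\end{align}
The measure
\begin{align*}
\gamma(d\psi)=2q\,\delta_0(d\psi)+\frac2\pi
\Bigl(1-q-2\sum_{k\ge1}(q-q_k)\cos2k\psi\Bigr)d\psi
\end{align*}
has the required coefficients. By \eqref{sum} the expression in brackets
is at least $1-q(1+9\beta/2)$. This is positive, since
\begin{align*}
1/q=4\cdot4^{\beta-1/2}\ge4+4(\beta-\tfrac12)\log4>1+5\beta.
\end{align*}
The proposition is proved.
\end{proof}

We turn to the measures $\nu_\lambda$. Again we shall rearrange the symbol
on circles in one coordinate plane. The difficulty is that the remaining
coordinates, possibly infinitely many, are no longer independent of this
plane, and the rearranged function must still be a symbol. We overcome it
by using a rearrangement which is holomorphic and is the identity, to high
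order, at the complex zeros of $\sum\lambda_iy_i^2$.

\begin{prop}
\label{sub}
Let $\lambda\in\Lambda$. The measure $\nu_\lambda$ is determined by small
balls if and only if all nonzero $\lambda_i$ are equal. Otherwise it is
isoradial with a stable measure which is not congruent to any
$\nu_{\lambda'}$.
\end{prop}

\begin{proof}
If all nonzero $\lambda_i$ are equal, there are finitely many of them, and
the symbol is constant on the unit sphere of $\bbh_{\nu_\lambda}$. By
Proposition \ref{red} an isoradial measure has the same dimension and the
same constant symbol, so it is congruent to $\nu_\lambda$.

Now let $\lambda_j>\lambda_k>0$. Put $z=(y_j,y_k)$,
$T=\mathrm{diag}(\lambda_j,\lambda_k)$, $c=\lambda_k/2$ and
\begin{align*}
v=\sum_{i\ne j,k}\lambda_iy_i^2,\qquad Q=v+(Tz,z),\qquad P=v+c(z,z),
\qquad M=\frac{zz^{\top}}{P}.
\end{align*}
The symbol of $\nu_\lambda$ is $Q^\beta$. We regard $z$ and $v$ as
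independent variables, extend the scalar product bilinearly, and consider
the domain
\begin{align*}
\Omega=\brc{(z,v)\in\bbc^2\times\bbc:\ z=x+i\eta,\ \re v>(T\eta,\eta)}.
\end{align*}
In $\Omega$ we have $\re Q>0$ and $\re P>c\norm{z}^2$, where
$\norm{z}^2=\norm{x}^2+\norm{\eta}^2$. Consequently, with the
Hilbert--Schmidt norm for matrices,
\begin{align}
\label{dom}
\norm{M}\le1/c,\qquad |Q|+|v|+\norm{z}^2\le C|P|.
\end{align}
These bounds hold also for real $z\ne0$ and $v=0$.

\smallskip
\emph{Construction.} Let $w=Q/P=1+\tr((T-cI)M)$. Let $O_\psi$ be the
rotation by the angle $\psi$ and $T_\psi=O_\psi TO_{-\psi}$. Then
$\tr((T_\psi-T)M)=\psi D(\psi,M)$, where $D$ is entire and $D(\psi,0)=0$.
For a small $\delta>0$ consider the equation
\begin{align}
\label{fix}
\widetilde w=w+\psi D(\psi,M),\qquad \psi=\delta\widetilde w^{\,4}.
\end{align}
For all complex matrices with $\norm{M}<2/c$ the right hand side is a
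contraction of the disc $|\widetilde w-w|\le1$. So there is a unique
solution in this disc; it is holomorphic in $M$ and real for real $M$. By
\eqref{fix}, $\widetilde w=w\omega$, where
\begin{align*}
\omega=(1-\delta\widetilde w^{\,3}D)^{-1}=1+\delta w^3\omega^4D.
\end{align*}
Hence $\omega^\beta=1+\delta w^3h(M)$, where $h$ is holomorphic for
$\norm{M}<2/c$, bounded uniformly in $\delta$, and $h(0)=0$. We define
\begin{align*}
F(z,v)=Q^\beta\omega^\beta=Q^\beta+R(z,v),\qquad
R=\delta\,Q^{\beta+3}P^{-3}h(M),
\end{align*}
and $F(0,0)=0$. For real $z$ and $v\ge0$ the function $F$ is continuous,
and
\begin{align}
\label{real}
F^{1/\beta}=P\widetilde w=v+(T_\psi z,z)\qquad\text{with real }\psi.
\end{align}

\emph{The function $y\mapsto F(z,v)$ is a symbol.} Below the constants do
not depend on $\delta$. We have $\partial_vQ=\partial_vP=1$ and
$\partial_vM=-M/P$. By Cauchy's inequalities the derivatives of $h$ are
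bounded for $\norm{M}\le1/c$. So \eqref{dom} gives
\begin{align}
\label{third}
|\partial_v^3R(z,v)|\le C\delta|P|^{\beta-3}
\le C\delta\,(|v|+\norm{z}^2)^{\beta-3}\qquad\text{in }\Omega.
\end{align}
Let $c_\beta$ be the constant in
$t^\beta=c_\beta\int_0^\infty(1-e^{-st})s^{-1-\beta}ds$, and put
\begin{align*}
\rho(z)=\frac1{2\pi i\,c_\beta}\int_{\re v=b}e^v\,\partial_v^3R(z,v)\,dv,
\qquad b>(T\eta,\eta).
\end{align*}
By \eqref{third} the integral converges and does not depend on $b$. The
function $\rho$ is entire, even and real on $\bbr^2$, and $\rho(0)=0$.
Taking $b=1+(T\eta,\eta)$ we get
\begin{align*}
|\rho(x+i\eta)|\le C\delta\,e^{(T\eta,\eta)}(1+\norm{x}^2)^{\beta-2}.
\end{align*}
Since $\beta<1$, this is integrable in $x\in\bbr^2$. Shifting the plane of
integration by $i\eta$ with $\eta=-T^{-1}\xi/2$, we obtain
\begin{align}
\label{gauss}
\Bigl|\int_{\bbr^2}e^{-i(\xi,x)}\rho(x)\,dx\Bigr|
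\le C\delta\exp\brc{-\tfrac14(T^{-1}\xi,\xi)},\qquad\xi\in\bbr^2.
\end{align}
The last exponential is proportional to the normal density with the ch.f.
$e^{-(Tz,z)}$. Therefore, for small $\delta$, the function
$\chi(z)=e^{-(Tz,z)}+\rho(z)$ is the ch.f. of a symmetric probability
density on $\bbr^2$ with Gaussian tails.

Fix a real $z$. By \eqref{third} the Laplace inversion formula applies to
$\partial_v^3R(z,\cdot)$ in the half-plane $\re v>0$. Since
$R(\sqrt s\,z,sv)=s^\beta R(z,v)$, the inverse transform at the point $s$
equals $c_\beta s^{2-\beta}\rho(\sqrt s\,z)$. Adding the third derivative
of $Q^\beta$, we get
\begin{align*}
\partial_v^3F(z,v)=c_\beta\int_0^\infty e^{-sv}\chi(\sqrt s\,z)\,
s^{2-\beta}ds,\qquad v>0.
\end{align*}
It follows that
\begin{align}
\label{symb}
F(z,v)=c_\beta\int_0^\infty\bigl(1-e^{-sv}\chi(\sqrt s\,z)\bigr)
s^{-1-\beta}ds.
\end{align}
Indeed, the two sides have the same third derivative in $v$, so they
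differ by a polynomial. Both are $v^\beta+o(1)$ as $v\to\infty$, the left
one by \eqref{real} and the right one by dominated convergence. By
continuity \eqref{symb} holds for $v=0$ too.

Let $\Xi$ be the random vector in which the pair $(\Xi_j,\Xi_k)$ has the
ch.f. $\chi$ and is independent of the other coordinates
$\Xi_i=\sqrt{2\lambda_i}\,g_i$. Then $E\norm{\Xi}^2<\infty$ and
$e^{-sv}\chi(\sqrt s\,z)=E\cos(\sqrt s\,(\Xi,y))$. By \eqref{symb}, $F$ is
a positive multiple of $E|(\Xi,y)|^\alpha$. Thus $F$ is the symbol of a
stable measure $m$.

\smallskip
\emph{The measure $m$ is isoradial with $\nu_\lambda$.} Fix $v\ge0$ and
$r>0$, and let $z=r(\cos\theta,\sin\theta)$. Then $P$ does not depend on
$\theta$, and \eqref{fix} reads
\begin{align*}
\widetilde w(\theta)=w\bigl(\theta-\delta\widetilde w(\theta)^4\bigr).
\end{align*}
The functions $w$ and $w'$ are bounded uniformly in $r$ and $v$. So for
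small $\delta$ the map $\vp\mapsto\theta=\vp+\delta w(\vp)^4$ is a
diffeomorphism of the circle, and $\widetilde w(\theta)=w(\vp)$ by
uniqueness in \eqref{fix}. For every continuous function $H$
\begin{align*}
\int_0^{2\pi}H(\widetilde w)\,d\theta
=\int_0^{2\pi}H(w)(1+4\delta w^3w')\,d\vp=\int_0^{2\pi}H(w)\,d\vp,
\end{align*}
because $H(w)w^3w'$ is the derivative of a periodic function. Hence $F$ and
$Q^\beta$ have the same distribution on this circle. Conditioning on
$g_j^2+g_k^2$ and on the other $g_i$, we see that $Y_m$ and
$Y_{\nu_\lambda}$ have the same law.

Finally, for $v=0$ the function $\widetilde w$ has its maximum at
$\delta(\lambda_j/c)^4$ and its minimum at $\pi/2+\delta(\lambda_k/c)^4$,
modulo $\pi$. For small $\delta$ these directions are not orthogonal. So
$F^{1/\beta}$ is not a quadratic form, and $m$ is not congruent to any
$\nu_{\lambda'}$.
\end{proof}

\begin{remark}
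By \eqref{gauss} the spectral measure of $m$ has a density between
$1-C\delta$ and $1+C\delta$ with respect to that of $\nu_\lambda$. Thus
$\nu_\lambda$ is not determined even among arbitrarily small perturbations
of this kind.
\end{remark}

Now we pass to uniqueness for the measures $\mu_\lambda$. Here we have to
exclude all spectral measures, with no regularity assumption. The plan is
the one by which a disc is recognized from its spectrum in \cite{Kac}: two
known quantities are related by an inequality, and we examine the case of
equality. The first quantity is
\begin{align*}
V(f)=\int e^{-f(y)}dy,
\end{align*}
which is proportional to the stable density at the origin (see \cite{M}
for its geometric meaning). The second one describes the part of the
sphere where $f$ is close to its minimum.

\begin{prop}
\label{rigid}
Let $\lambda_1>\lambda_2>\dots>\lambda_d>0$ and $\lambda_i=0$ for $i>d$.
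Then $\mu_\lambda$ is determined by small balls.
\end{prop}

\begin{proof}
Let $m$ be isoradial with $\mu_\lambda$ and have the symbol \eqref{chf}. By
Proposition \ref{red} we may assume that $\bbh_m=\bbr^d$, and $f$,
$f_\lambda$ have the same distribution on the unit sphere $U^{(d)}$ of
$\bbr^d$. This settles the case $d=1$, and we proceed by induction. Put
$n=d-1$, $l=\lambda_d$, $\lambda'=(\lambda_1,\dots,\lambda_n,0,\dots)$ and
$V_0=\int_{\bbr^n}e^{-f_{\lambda'}}$. Integration in polar coordinates
gives
\begin{align}
\label{vol}
V(f)=V(f_\lambda)=V_0\int_\bbr e^{-l|t|^\alpha}dt.
\end{align}
On $U^{(d)}$ we have
\begin{align}
\label{min}
f_\lambda(\theta)\ge\sum_i\lambda_i\theta_i^2
\ge l+(\lambda_n-l)(1-\theta_d^2).
\end{align}
So the minimum of $f_\lambda$ on the sphere, and hence that of $f$, is
$l$. After a rotation of $m$ we may assume that $f(e)=l$, where $e$ is the
$d$-th basis vector. For $0<\e\le1$ let
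\begin{align*}
I(\e)=\frac1{2\e^{n}}\int_{U^{(d)}}
\exp\brc{-\e^{-\alpha}(f(\theta)-l)}d\theta,
\end{align*}
where $d\theta$ is the surface measure. By central projection
\begin{align}
\label{proj}
I(\e)=\e^{-n}\int_{\bbr^n}\exp\brc{-\e^{-\alpha}
\Bigl(\frac{f(y+e)}{(1+\norm{y}^2)^{\beta}}-l\Bigr)}
\frac{dy}{(1+\norm{y}^2)^{d/2}}.
\end{align}
The value $I(\e)$ does not change if $f$ is replaced by $f_\lambda$. We
estimate it from above using $f_\lambda$ and from below using $f$.

For $f_\lambda$ and $\norm{y}\le1$ the expression in large round brackets
in \eqref{proj} is at least $f_{\lambda'}(y)-C\norm{y}^2$. Choose
$0<r_0\le1$ such that $C\norm{y}^2\le f_{\lambda'}(y)/2$ for
$\norm{y}\le r_0$. Since $\lambda_n>l$, by \eqref{min} the contribution of
$\norm{y}>r_0$ is exponentially small in $\e^{-\alpha}$. For
$\norm{y}\le r_0$ we substitute $y=\e w$ and use the inequality
$e^{-s+t}\le e^{-s}+te^{-s/2}$, $0\le t\le s/2$. This gives
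\begin{align}
\label{up}
I(\e)\le V_0+C\e^{2-\alpha}.
\end{align}

Let $\Gamma_0$ be the restriction of $\Gamma$ to the hyperplane $\bbr^n$,
and let $f_0$ be the corresponding symbol. Let $\sigma$ be the image of
the measure $l^{-1}|(x,e)|^\alpha\Gamma(dx)$ under the map
$x\mapsto a=\pi_nx/(x,e)$. Since $f(e)=l$, it is a probability measure on
$\bbr^n$, and $\int\norm{a}^\alpha\sigma(da)\le\Gamma(U_1)/l$. We have
\begin{align}
\label{split}
f(y+te)=f_0(y)+l\int|t+(a,y)|^\alpha\sigma(da),\qquad y\in\bbr^n,\
t\in\bbr.
\end{align}
Denote by $A_\e(w)$ and $B_\e(w)$ the even and odd parts of the function
\begin{align*}
w\mapsto l\e^{-\alpha}\int\bigl(|1+\e(a,w)|^\alpha-1\bigr)\sigma(da).
\end{align*}
In \eqref{proj} we omit the denominator $(1+\norm{y}^2)^\beta$, which can
only decrease the integral. Then we put $y=\e w$ and average over $w$ and
$-w$. We get
\begin{align}
\label{low}
I(\e)\ge\int_{\bbr^n}e^{-f_0(w)-A_\e(w)}\cosh B_\e(w)\,
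\frac{dw}{(1+\e^2\norm{w}^2)^{d/2}}.
\end{align}
For all real $u$
\begin{align}
\label{second}
\bigl|\,|1+u|^\alpha+|1-u|^\alpha-2\bigr|\le C\min(u^2,|u|^\alpha).
\end{align}
As $\alpha<2$, dominated convergence shows that $A_\e(w)\to0$ for every $w$
when $\e\to0$. Since $\cosh\ge1$, it follows from \eqref{up}, \eqref{low}
and Fatou's lemma that
\begin{align*}
V(f_0):=\int_{\bbr^n}e^{-f_0(w)}dw\le V_0.
\end{align*}
In particular, the support of $\Gamma_0$ spans $\bbr^n$, and
$f_0(w)\ge C^{-1}\norm{w}^\alpha$.

On the other hand, \eqref{split} and Jensen's inequality give
\begin{align*}
V(f)\le\int_{\bbr^n}e^{-f_0(y)}\int\int_\bbr
e^{-l|t+(a,y)|^\alpha}dt\,\sigma(da)\,dy
=V(f_0)\int_\bbr e^{-l|t|^\alpha}dt.
\end{align*}
Comparing with \eqref{vol}, we see that $V(f_0)=V_0$ and that Jensen's
inequality is an equality for almost all $(y,t)$. By Fubini's theorem, for
$\sigma\times\sigma$-almost all $(a,a')$ we then have
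$|t+(a,y)|=|t+(a',y)|$ for almost all $(y,t)$, which means that $a=a'$.
Thus $\sigma$ is concentrated at one point $a$.

It remains to prove that $a=0$, and for this we use the remainder in
\eqref{up}. Now \eqref{second} gives
$A_\e(w)\le C\e^{2-\alpha}\norm{w}^2$. Hence \eqref{low} yields
\begin{align*}
I(\e)&\ge\int e^{-f_0(w)-C\e^{2-\alpha}\norm{w}^2}
\bigl(1+\tfrac12B_\e(w)^2\bigr)dw\\
&\ge V_0-C'\e^{2-\alpha}
+\frac12\int e^{-f_0(w)-C\e^{2-\alpha}\norm{w}^2}B_\e(w)^2dw.
\end{align*}
By \eqref{up} the last integral is $O(\e^{2-\alpha})=o(\e^{2-2\alpha})$. But
$\e^{\alpha-1}B_\e(w)\to l\alpha(a,w)$, so Fatou's lemma gives
$\int e^{-f_0(w)}(a,w)^2dw=0$. Therefore $a=0$.

We have shown that $f(y+te)=f_0(y)+l|t|^\alpha$. Let $m_0$ be the measure
with the symbol $f_0$. By \eqref{dual}, $L_m$ and $L_{\mu_\lambda}$ are
obtained from $L_{m_0}$ and $L_{\mu_{\lambda'}}$ by multiplication by the
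same positive factor $E\exp\{-s^\beta l|g_d|^\alpha/2\}$. So $m_0$ is
isoradial with $\mu_{\lambda'}$, and by the induction hypothesis these
measures are congruent. Then $m$ is congruent to $\mu_\lambda$.
\end{proof}

Propositions \ref{rep} and \ref{rigid} solve the problem for
finite-dimensional $\mu_\lambda$. The last proof starts from the smallest
parameter, and in infinite dimension there is none. For this reason our
result there is less complete.

\begin{prop}
\label{gen}
The set of $\lambda\in\Lambda$ for which $\mu_\lambda$ is determined by
small balls is a dense $G_\delta$ subset of $\Lambda$. So is its
intersection with the set of sequences with all $\lambda_i>0$. Moreover,
there are numbers $\delta_n(\lambda_1,\dots,\lambda_n)>0$, defined for
$\lambda_1>\dots>\lambda_n>0$ and depending also on $\alpha$, such that
$\mu_\lambda$ is determined by small balls whenever $\lambda$ is strictly
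decreasing and
\begin{align}
\label{lac}
\sum_{i>n}\lambda_i<\delta_n(\lambda_1,\dots,\lambda_n)
\qquad\text{for infinitely many }n.
\end{align}
\end{prop}

\begin{proof}
First we note that different $\lambda\in\Lambda$ give different laws of
$Y_{\mu_\lambda}=\sum\lambda_i|g_i|^\alpha$. The $k$-th cumulant of this
variable equals $c_k\sum_i\lambda_i^k$, where $c_k$ is the cumulant of
$|g_1|^\alpha$. The function $\log E\exp\{-t|g_1|^\alpha\}$ is analytic on
$\bbr$ and is equivalent to $-\alpha^{-1}\log t$ as $t\to+\infty$. It is
not a polynomial, so $c_k\ne0$ for infinitely many $k$. The sums
$\sum_i\lambda_i^k$ for these $k$ determine $\lambda_1$, as the limit of
their $k$-th roots, then $\lambda_2$, and so on.

For a stable measure $m$ put
\begin{align*}
\Delta(m)=\iint(x,x')^2\bigl(1-(x,x')^2\bigr)\,\Gamma(dx)\Gamma(dx').
\end{align*}
This quantity vanishes exactly when any two points of the support of
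$\Gamma$ are orthogonal or collinear, that is, when $m$ is congruent to
some $\mu_{\lambda'}$. Let $\Delta^*(\lambda)$ be the supremum of
$\Delta(m)$ over all $m$ isoradial with $\mu_\lambda$. By the first
paragraph, $\mu_\lambda$ is determined by small balls if and only if
$\Delta^*(\lambda)=0$. We shall prove that $\Delta^*$ is upper
semicontinuous on $\Lambda$.

Let $\lambda^{(j)}\to\lambda$, and let $m_j$ be isoradial with
$\mu_{\lambda^{(j)}}$ and have the spectral measure $\Gamma_j$. Then
$Y_j=Y_{m_j}$ converges in law to $Y_{\mu_\lambda}$. Comparing expectations
we see that $\Gamma_j(U_1)=\sum_i\lambda_i^{(j)}\le K$ for some $K$.
Replacing $m_j$ by a congruent measure, we may assume that the matrix
$(\int x_ix_{i'}\Gamma_j(dx))_{i,i'}$ is diagonal, with entries
$t_1\ge t_2\ge\dots$ depending on $j$. Their sum is at most $K$, so
\begin{align}
\label{hs}
\iint\bigl((x,x')-(\pi_nx,\pi_nx')\bigr)^2\Gamma_j(dx)\Gamma_j(dx')
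=\sum_{i>n}t_i^2\le\frac{K^2}{n}.
\end{align}
Let $\kappa(r)=E|\xi\xi'|^\alpha$ for a pair of jointly normal standard
variables with correlation $r$. This function is continuous on $[-1,1]$.
For $Y_{j,n}=E(Y_j\mid g_1,\dots,g_n)$ we have
\begin{align*}
E(Y_j-Y_{j,n})^2=\iint\bigl(\kappa((x,x'))-\kappa((\pi_nx,\pi_nx'))\bigr)
\Gamma_j(dx)\Gamma_j(dx').
\end{align*}
By \eqref{hs} and the uniform continuity of $\kappa$, this tends to zero as
$n\to\infty$, uniformly in $j$. Also $E|s+tg_1|^\alpha\ge a_\alpha|t|^\alpha$
for all real $s,t$, because the normal density is symmetric and unimodal.
Hence
\begin{align}
\label{tail}
Y_{j,n}\ge a_\alpha\int\norm{x-\pi_nx}^\alpha\,\Gamma_j(dx)
\qquad\text{a.s.}
\end{align}

Fix $\e>0$. The probability $p=P\{\sum\lambda_i|g_i|^\alpha<\e\}$ is
positive, and $P\{Y_j<\e\}>p/2$ for large $j$. Choose $n$ such that
$P\{|Y_j-Y_{j,n}|>\e\}<p/2$ for all $j$. Then for large $j$ we have
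$Y_{j,n}<2\e$ with positive probability. So the right hand side of
\eqref{tail}, which is not random, is less than $2\e$. Increasing $n$, we
get the same bound for the finitely many remaining $j$. Thus
\begin{align*}
\lim_{n\to\infty}\sup_j\int\norm{x-\pi_nx}^\alpha\,\Gamma_j(dx)=0,
\end{align*}
and the sequence $\Gamma_j$ is tight on $U_1$. Let $\Gamma$ be the weak
limit of any convergent subsequence, and let $m$ be the corresponding
stable measure. Along this subsequence
\begin{align*}
E(Y_j-Y_m)^2=\iint\kappa((x,x'))\,(\Gamma_j-\Gamma)(dx)\,
(\Gamma_j-\Gamma)(dx')\to0.
\end{align*}
Hence $m$ is isoradial with $\mu_\lambda$, and
$\Delta(m_j)\to\Delta(m)\le\Delta^*(\lambda)$. The upper semicontinuity
follows.

Consequently $\{\Delta^*=0\}=\bigcap_n\{\Delta^*<1/n\}$ is a $G_\delta$
set. It contains the sequences of Proposition \ref{rigid}, which are dense
in $\Lambda$. The sets $\{\lambda:\lambda_i>0\}$ are open and dense in the
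complete space $\Lambda$, so the second assertion follows from Baire's
theorem. Finally, choose $\delta_n(\lambda_1,\dots,\lambda_n)$ so that
$\Delta^*<1/n$ in the open ball of this radius around
$(\lambda_1,\dots,\lambda_n,0,\dots)$. Then \eqref{lac} implies
$\Delta^*(\lambda)=0$.
\end{proof}

We finish with two examples.

\begin{example}
Let $\alpha=1$. In Proposition \ref{rep} we have
\begin{align*}
f^*(y)=\bigl(\norm{y}^2+|y_2|\,\norm{y}\bigr)^{1/2},\qquad
\gamma(d\psi)=\tfrac12\delta_0(d\psi)+\tfrac38\sqrt{1+\sin\psi}\,d\psi.
\end{align*}
So the planar Cauchy law with the ch.f. $\exp\{-f^*(y)/2\}$ gives to each
centred disc the same probability as the law with the ch.f.
$\exp\{-(|y_1|+|y_2|)/2\}$. By Proposition \ref{rigid} nothing of this kind
is possible for two independent Cauchy variables with different scales,
however close the scales are.

For $\alpha=1$ the symbols on $\bbr^d$ are the support functions of
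centred zonoids, and $f_\lambda$ corresponds to a rectangular box. Thus a
$d$-dimensional box is determined among the zonoids in $\bbr^d$, up to a
rigid motion, by the distribution of its width in a uniformly random
direction if and only if its $d$ edge lengths are all different.
\end{example}

\begin{example}
The sequences considered in \cite{P} are $\lambda_i=i^{-\gamma}$,
$\gamma>1$, and $\lambda_i=e^{-i}$. By Proposition \ref{sub}, for both of
them $\nu_\lambda$ shares all its centred ball probabilities with a stable
measure which is not sub-Gaussian.

For $\mu_\lambda$ both answers can be obtained by modifying the sequence
$i^{-\gamma}$. If one term is replaced by the preceding one, the measure is
not determined. On the other hand, there is a determined $\mu_\lambda$ with
$0<\lambda_i\le i^{-\gamma}$ for all $i$ and with equality on a set of
indices of upper density one. Start with $\lambda_1=1$. If
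$\lambda_1>\dots>\lambda_n=n^{-\gamma}$ are chosen, take $N>n+1$ such that
\begin{align*}
N(N-1)^{-\gamma}+\sum_{i\ge N}i^{-\gamma}
<\delta_n(\lambda_1,\dots,\lambda_n).
\end{align*}
Choose $\lambda_{n+1}>\dots>\lambda_{N-1}$ strictly between $N^{-\gamma}$
and $(N-1)^{-\gamma}$, put $\lambda_i=i^{-\gamma}$ for $N\le i\le N^2$, and
repeat with $n=N^2$. The resulting sequence satisfies \eqref{lac}. Our
method does not decide whether $\mu_\lambda$ is determined for the
sequences $i^{-\gamma}$ and $e^{-i}$ themselves.
\end{example}

\end{document}
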